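\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Convergence Conditions and Speed-up of Index Information Algorithms with Local Tuning for Multidimensional Constrained Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The index information algorithm with local tuning of Sergeyev, Pugliese, and Famularo is studied on Lipschitz problems with partially defined multiextremal constraints. Its convergence has so far been guaranteed in advance only for a reliability parameter $r$ of order $1/\xi$, where $\xi$ is a technical parameter taken as small as $10^{-8}$. An estimate valid at every iteration is proved. It gives accuracy $O(\delta+r^{-2})$ for the tolerance $\delta$, uniformly in $\xi$, and exact convergence for $r$ of order $\xi^{1-2/p}$ under growth of order $p\in[1,2]$ at the solution. Both orders are sharp, and the method fails on a linear program whenever $2\le r\le\sqrt2/\xi$. A new tuning rule is then proposed. Its threshold for $r$ is independent of $\xi$ for piecewise smooth, semialgebraic, and locally convex objectives, also when constraints are active. Finally, for nondegenerate interior minima and $\xi\le\delta$, local tuning is shown to need of the order of $\log(1/\delta)$ trials, whereas global estimates need at least of the order of $\delta^{-N/2}$ in dimension $N$.
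\end{abstract}

\section{Introduction}

In many design problems the objective and the constraints are expensive black boxes with several extrema, and a function can be computed only where the preceding constraints hold. Often nothing is known about them except a Lipschitz condition with an unknown constant. No algorithm can then certify its answer after finitely many evaluations \cite{SB}. A convergence theorem for a method that does not sample densely therefore has the following form: every fixed problem is solved once a reliability parameter exceeds some threshold. The value of such a theorem depends on the size of the threshold and on the work the method does above it.

In Strongin's information approach \cite{SM,SS} the problem is transferred to a segment by a space-filling curve, and the constraints are treated by the index scheme. Local tuning, introduced for these methods by Sergeyev \cite{Se95}, gives each subinterval its own estimate of the H\"older constant. Sergeyev, Pugliese, and Famularo \cite{SPF} combined these tools. Their method has a reliability parameter $r$, a tolerance $\delta$, and a small lower bound $\xi$ for the local estimates.

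Their main result \cite[Theorem~2]{SPF} says that a solution is a limit point of the trials if, from some iteration on, the local estimate on the interval containing it is large enough. This hypothesis concerns the whole future of the search. It is verified in \cite[Theorem~3]{SPF} for
\begin{equation}\label{old}
r>2^{2-1/N}H/\xi ,
\end{equation}
where $N$ is the dimension and $H$ is the H\"older constant. Under (\ref{old}), however, $r\xi$ alone overestimates the global constant, and tuning plays no part in the guarantee. The experiments in \cite{SPF} use $\xi=10^{-8}$ and $r\le3.35$. Conditions of the same type are given for related methods in \cite{KPS,LS13,Se99,SKK}. To our knowledge, the accuracy at termination and the order of the speed-up have not been determined for these methods.

Other algorithms obtain convergence by sampling everywhere densely (see \cite{DA,Jones,LS15}). Rates are known for methods working without black-box constraints. Optimistic partition methods converge geometrically at well-behaved minima if the smoothness is known \cite{Munos}, and almost geometrically if it is not \cite{BGV}. The cost of certified optimization with a known Lipschitz constant is determined in \cite{BCG,Zhao}. From this literature we borrow the device of counting trials scale by scale. Hiding a minimum between trial points, which is used in one of our examples, is also classical (see \cite{HJL,SB}).

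The present paper rests on two ideas. The first is that the selection rule forces the local estimate to be large on every interval much longer than the selected one. The hypothesis on the future of the search can therefore be dropped. For the unchanged method of \cite{SPF} we obtain an estimate at every iteration, which contains (\ref{old}) as a special case. It gives accuracy $O(\delta+r^{-2})$ for Lipschitz problems however small $\xi$ is. It also gives exact convergence for $r$ of order $\xi^{1-2/p}$ under growth of order $p$. Neither order can be improved.

The second idea is to tune the estimates on the \emph{scale} of an interval as well as on its position. This requires no additional evaluations. It removes $\xi$ from the threshold for wide classes of non-differentiable problems, including those with solutions on the boundary of the feasible region. For interior solutions we find the exact order of the number of trials, which shows that both kinds of tuning can give an exponential speed-up.

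Section~2 states the problem and the algorithms. The convergence theorems are proved in Section~3. Section~4 analyses two test problems, which show sharpness, and estimates the speed-up. Section~5 concludes the paper.

\section{Theoretical background and the index algorithms with local and scale tuning}

Let $D=[0,1]^N$, $N\ge2$, and $m\ge0$. Consider the problem
\[
\varphi^*=\min\{\varphi(y):y\in Q\},\qquad \varphi=G_{m+1},\quad Q=Q_{m+1},
\]
where $Q_1=D$ and $Q_{j+1}=\{y\in Q_j:G_j(y)\le0\}$. Each $G_j$ is defined on $Q_j$ and is Lipschitz there with an unknown constant $L$. We suppose that the sets $Q_j$ are nonempty and robust, i.e., each is the closure of its interior, and that $\varphi$ is not constant on $Q$.

Let $y:[0,1]\to D$ be the Peano--Hilbert curve. The following properties will be used (see \cite{Sagan,SS}). The points $y(0)$ and $y(1)$ are distinct vertices of $D$. For every $n$, the intervals $[l2^{-nN},(l+1)2^{-nN}]$, called intervals of level $n$, are mapped onto distinct closed dyadic cubes of side $2^{-n}$. Hence the curve preserves measure, and it visits the interior of a cube only from the corresponding interval. Finally,
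\[
\|y(x')-y(x'')\|\le\kappa\rho(x',x''),\qquad \rho(x',x'')=|x'-x''|^{1/N},\quad \kappa=2\sqrt{N+3}.
\]
Thus the functions $G_j(y(x))$ have the H\"older constant $H=\kappa L$.

The \emph{index} $\nu(y)$ is the largest $j$ with $y\in Q_j$. Put $\Phi(y)=G_{\nu(y)}(y)$ outside $Q$ and $\Phi(y)=\varphi(y)-\varphi^*$ on $Q$. We write $\nu(x)$, $\Phi(x)$ for the values at $y(x)$, and call $x$ feasible if $y(x)\in Q$. A global minimizer $y^*=y(x^*)$ satisfies all the constraints, so
\begin{equation}\label{lin}
0\le\Phi(y)\le L\|y-y^*\|,\qquad \Phi(x)\le H\rho(x,x^*)\le H .
\end{equation}

The search begins with trials at a fixed finite set containing $0$ and $1$. The \emph{standard start}, used in \cite{SPF}, is $\{0,1\}$. An iteration of the algorithm of \cite{SPF}, called LT below, is as follows. Empty maxima are zero.

\begin{description}
\item[Step 1.] Order the trial points as $0=x_0<\dots<x_k=1$ and put $\nu_i=\nu(x_i)$. The interval $[x_{i-1},x_i]$ has \emph{size} $\Delta_i=\rho(x_{i-1},x_i)$ and \emph{index} $\iota_i=\max\{\nu_{i-1},\nu_i\}$. It is \emph{mixed} if $\nu_{i-1}\ne\nu_i$.

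\item[Step 2.] Let $z^*$ be the least value of $\varphi$ found so far ($+\infty$ if there is none). Put $z_i=G_{\nu_i}(y(x_i))$ if $\nu_i\le m$, and $z_i=\varphi(y(x_i))-z^*$ otherwise.

\item[Step 3.] For each $j$ compute
\[
\mu_j=\max_{i\ne l,\ \nu_i=\nu_l=j}\frac{|z_i-z_l|}{\rho(x_i,x_l)},\qquad
X_j=\max_{\iota_i=j}\Delta_i .
\]

\item[Step 4.] Put $c_i=0$ for mixed intervals and $c_i=|z_i-z_{i-1}|/\Delta_i$ for the others. Set $M_i=\max\{\lambda_i,\gamma_i,\xi\}$, where $\xi>0$ and
\[
\lambda_i=\max\{c_l:|l-i|\le1,\ \iota_l=\iota_i\},\qquad \gamma_i=\mu_{\iota_i}\Delta_i/X_{\iota_i}.
\]

\item[Step 5.] Let $w_i$ be the mean of the values $z$ at those ends of the interval that have index $\iota_i$. With $r>1$, compute the characteristic
\[
R_i=\theta_i\Delta_i-\frac{4w_i}{rM_i},
\]
where $\theta_i=2$ for mixed intervals and $\theta_i=1+c_i^2/(rM_i)^2$ otherwise.

\item[Step 6.] Let $t$ be the least number maximizing $R_i$, and put $\tau=\Delta_t$. Stop if $\tau\le\delta$.

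\item[Step 7.] If the interval $t$ is mixed, make a trial at its midpoint. Otherwise make it at
\[
\frac{x_{t-1}+x_t}{2}-{\rm sign}(z_t-z_{t-1})\Big(\frac{c_t}{M_t}\Big)^N\,\frac{x_t-x_{t-1}}{2r}.
\]
\end{description}

The new algorithm with \emph{scale tuning}, called ST, differs only in Step~4. Put $Z_j=\max\{z_i:\nu_i=j\}$.

\begin{description}
\item[Step 4$'$.] Set $M_i=\max\{\lambda_i,\gamma_i,\xi,\beta_i\}$. Here $\beta_i=Z_{\iota_i}$ if $\iota_i\le m$. If $\iota_i=m+1$, then
\[
\beta_i=\max\Big\{\frac{|\varphi(y')-\varphi(y'')|}{\|y'-y''\|}:\ y',y''\in P_i,\ y'\ne y''\Big\},
\]
where $P_i$ consists of the images of the feasible ends of all current intervals of size at most $\Delta_i$.
\end{description}

Thus $\beta_i$ measures the slope of the objective on the part of the domain that has been explored at least as finely as the interval $i$.

For comparison we also consider the algorithm GE with global estimates $M_i=\max\{\mu_{\iota_i},\xi\}$, a version of the Strongin--Markin method \cite{SM}. In all three algorithms
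\begin{equation}\label{basic}
0\le z_i\le\Phi(x_i),\qquad \max\{c_i,\gamma_i,\xi\}\le M_i\le\max\{H,\xi\},\qquad 1\le\theta_i\le2 .
\end{equation}

\section{Convergence conditions}

In this section $\delta=0$. A run with $\delta>0$ is an initial part of this infinite run, and at its last iteration $\tau\le\delta$. The letters $C,c$ denote positive constants depending only on the problem and the start, and $B(y,s)$ is a closed ball. The first two lemmas hold for all three algorithms.

\begin{lemma}\label{l1}
\begin{enumerate}
\item[(a)] If $z$ is the value at an end of index $\iota_i$ of the interval $i$, then $R_i\ge(1-1/r)^2\Delta_i-4z/(rM_i)$.
\item[(b)] If a feasible trial has been made, then $2w_t<rM_t\tau$.
\item[(c)] Each part of a divided interval has at least the fraction $\alpha=(r-1)/(2r)$ of its length. For $r\ge2$ both parts have size at least $\tau/2$. At most $\alpha^{-1}s^{-N}$ iterations have $\tau>s$; in particular, $\tau\to0$.
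\item[(d)] Let $r\ge2$ and $\xi\le H$. If at some iteration an interval of size $\Delta$ has a feasible end with $z\ge v>0$, then $X_{m+1}\ge\min\{\Delta,v/(2rH)\}$ from that iteration on.
\end{enumerate}
\end{lemma}

{\bf Proof.} For mixed intervals (a) is immediate. For the others it follows from $c_i\le M_i$ and the identity
\[
R_i=\Delta_i\Big(1-\frac{c_i}{rM_i}\Big)^2-\frac{4\min\{z_{i-1},z_i\}}{rM_i}.
\]
At the best feasible trial $z=0$. By (a), an adjacent interval has a positive characteristic. Hence $R_t>0$, which gives (b).

The first assertion of (c), also used in \cite{SPF}, follows from Step~7 and $c_t\le M_t$. For $r\ge2$ we have $\alpha^{1/N}\ge4^{-1/N}\ge1/2$. The intervals of size greater than $s$ divided up to any given moment are the inner nodes of a binary forest. Its leaves do not overlap, are longer than $\alpha s^N$, and outnumber the inner nodes. This proves (c).

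In (d) the value $z$ at the given point never decreases. Follow the nested intervals having this end. When one of them is divided, (b) gives $v\le2w_t<rH\tau$, so the next one has size at least $v/(2rH)$. \eop

The next lemma provides the lower bound on the local estimates that is assumed in earlier convergence theorems.

\begin{lemma}\label{l2}
At every iteration $X_{m+1}\le2\tau+4/r$. Moreover, for every interval $i$, with $j=\iota_i$,
\begin{align}
\theta_i\,rM_i(\Delta_i-2\tau)&\le4w_i,\label{m1}\\
r\mu_j(X_j-2\tau)&\le4H,\label{m2}\\
M_i&\ge\frac{r\mu_j^2}{4H}\,(\Delta_i-2\tau).\label{m3}
\end{align}
\end{lemma}

{\bf Proof.} We have $R_i\le R_t\le2\tau\le2\theta_i\tau$, which is (\ref{m1}). For a longest interval $l$ of index $j$ we have $M_l\ge\gamma_l=\mu_j$ and $w_l\le Z_j\le H$. So (\ref{m1}) applied to $l$ gives (\ref{m2}). Further, $Z_{m+1}\le\mu_{m+1}$, because $z=0$ at the best feasible trial and $\rho\le1$. Hence $w_l\le M_l$ when $j=m+1$, and (\ref{m1}) gives the bound on $X_{m+1}$.

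Inequality (\ref{m3}) is trivial if $\Delta_i\le2\tau$. Otherwise $X_j\ge\Delta_i>2\tau$, and (\ref{m2}) yields
\[
M_i\ge\mu_j\frac{\Delta_i}{X_j}\ge\mu_j\frac{\Delta_i-2\tau}{X_j-2\tau}\ge\frac{r\mu_j^2}{4H}(\Delta_i-2\tau).
\]
\eop

We say that the problem has \emph{growth of order} $p\in[1,2]$ at a solution $x^*$ if
\begin{equation}\label{growth}
\Phi(x)\le K\rho(x,x^*)^p,\qquad 0\le x\le1 .
\end{equation}
By (\ref{lin}), every problem satisfies (\ref{growth}) with $p=1$, $K=H$. It holds with $p>1$ if $y^*$ is interior to $Q$ and $\varphi$ has a H\"older gradient of exponent $p-1$ near $y^*$. No smoothness is needed elsewhere, since $\Phi$ is bounded.

\begin{theorem}\label{t1}
Let (\ref{growth}) hold, and consider any iteration of LT, ST, or GE with any $r>1$ and $\xi>0$. Suppose an interval of size $\Delta^*$ and index $j$ contains $x^*$. Take $0<\mu\le\mu_j$ and put
\[
E=2^{2-1/N}K,\qquad a=\frac{\mu^2}{4H},\qquad r_p=(Ea^{1-p})^{1/p}\,\xi^{1-2/p}.
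\]
\begin{enumerate}
\item If $p<2$, then $\Delta^*\le\max\big\{4\tau,\ \big(4E/(ar^2)\big)^{1/(2-p)}\big\}$.
\item If $r>r_p$, then $\Delta^*\le2r\tau/(r-r_p)$. For $p=1$, where $r_1=E/\xi$, this holds also if $\mu_j=0$.
\end{enumerate}
\end{theorem}

{\bf Proof.} Let $i$ be the number of the interval and $d=\Delta^*-2\tau$. We may assume $d>0$. If the interval is mixed, then $w_i\le K(\Delta^*)^p$ and $\theta_i=2$. Otherwise let $x^*$ divide it in the ratio $b:(1-b)$. As in \cite{SPF}, concavity gives
\[
w_i\le\tfrac12K(\Delta^*)^p\big(b^{1/N}+(1-b)^{1/N}\big)\le2^{-1/N}K(\Delta^*)^p .
\]
In both cases $4w_i\le\theta_iE(\Delta^*)^p$. By (\ref{m1}) and (\ref{m3}),
\begin{equation}\label{key}
rd\,\max\{\xi,\ rad\}\le E(\Delta^*)^p .
\end{equation}
If $\Delta^*>4\tau$, then $d>\Delta^*/2$, and (\ref{key}) gives $ar^2(\Delta^*)^{2-p}\le4E$. This is the first assertion.

The maximum in (\ref{key}) is at least $\xi^{2-p}(rad)^{p-1}$. Therefore $rd\le r_p\Delta^*$, which is the second assertion. For $p=1$ only the bound $M_i\ge\xi$ has been used. \eop

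For $p=1$ and $K=H$ the condition $r>r_1$ is exactly (\ref{old}). Since $\tau\to0$, Theorem~\ref{t1} recovers the guarantee of \cite{SPF} and adds an estimate at termination. To obtain the other cases in advance of the search we need a lower bound for $\mu$. For LT and GE we use the following requirement, which is void when $m=0$ and needs no feasible starting point.

\begin{description}
\item[(A)] For each $j\le m$ occurring as an index in $D$, the start contains two points of index $j$ with different values of $G_j$.
\end{description}

\begin{lemma}\label{l3}
Consider ST with any start, or LT or GE under (A). There exist $\mu,\tau_0>0$ and $r_0\ge2$, depending only on the problem and the start, such that for $r\ge r_0$ the following holds at every iteration. If $\tau>\tau_0$, then $\Delta_i\le4\tau$ for all $i$. If $\tau\le\tau_0$, then $Z_j\ge\mu$ for every index $j$ occurring in $D$, and $\mu_{m+1}\ge\mu$; under (A) also $\mu_j\ge\mu$ for all these $j$.
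\end{lemma}

{\bf Proof.} All intervals satisfy $\Delta_i\le2\tau+C/r$. For the index $m+1$ this is in Lemma~\ref{l2}. For lower indices it follows in ST from (\ref{m1}) and $w_i\le\beta_i\le M_i$. Under (A) it follows from (\ref{m2}), since the $\mu_j$ are positive at the start and never decrease.

By robustness and continuity we can choose $\mu>0$ and closed balls of a common radius $4\kappa\tau_0$ as follows. For each occurring $j\le m$ one ball lies in $Q_j$ and $G_j\ge\mu$ on it. Two further balls lie in $Q$, and the values of $\varphi$ on the first exceed those on the second by at least $\mu$. Under (A), take $\mu$ also below the starting values of $\mu_j$ for the occurring $j\le m$.

Let $r_0=\max\{2,C/(2\tau_0)\}$, so that $\Delta_i\le2\tau+2\tau_0$. This settles the case $\tau>\tau_0$. If $\tau\le\tau_0$, an interval containing a preimage of the centre of a ball is mapped into that ball. So every ball contains a trial, and the assertions follow, using $\mu_{m+1}\ge Z_{m+1}$. \eop

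A \emph{feasible cone} at $y^*$ is a subset of $Q$ of the form $\{y^*+ue: e\in U,\ 0\le u\le u_0\}$, where $u_0>0$ and $U$ is a nonempty open subset of the unit sphere.

\begin{corollary}\label{c1}
Let LT be run under (A) with $r\ge r_0$ and any $\xi>0$, and take $\mu$ from Lemma~\ref{l3}.
\begin{enumerate}
\item For every solution, $\Delta^*\le\max\{4\tau,Cr^{-2}\}$ at every iteration. If some solution has a feasible cone, then $z^*-\varphi^*\le C(\tau+r^{-2})$ whenever $\tau+r^{-2}\le c$.
\item If (\ref{growth}) holds and $r\ge2r_p$, then $\Delta^*\le4\tau$ at every iteration, and $x^*$ is a limit point of the trials. For $p=2$ this threshold is independent of $\xi$.
\end{enumerate}
\end{corollary}

{\bf Proof.} The bounds on $\Delta^*$ follow from Theorem~\ref{t1} and Lemma~\ref{l3}. It remains to estimate $z^*$. Put $b=\max\{4\tau,Cr^{-2}\}$. If $b$ is small, the cone contains a ball $B(y(\hat x),\kappa b)$ lying within distance $C'b$ of $y^*$. If $z^*<\varphi(y(\hat x))$, we are done. Otherwise $z_i\le H\rho(x_i,\hat x)$ for all $i$, so the proof of Theorem~\ref{t1} with $p=1$ applies to $\hat x$. The interval containing $\hat x$ then has size at most $b$, and the ball contains a trial. In both cases $z^*\le\varphi^*+LC'b$. \eop

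At a solution with an active constraint one usually has only $p=1$. Section~4 shows that LT then really needs $r$ of order $1/\xi$ to converge. Scale tuning removes this defect.

Call a global minimizer $y^*$ \emph{regular} if there is $\sigma\in(0,1)$ such that, for each $0<s\le\sigma$, the set $Q\cap B(y^*,s)$ contains closed balls $B',B''$ of radius $\sigma s$ with
\begin{equation}\label{reg}
2\max_{B''}\Phi\le\min_{B'}\Phi+s^2/\sigma .
\end{equation}
The condition excludes arbitrarily small plateaus lying well above the minimum. The next lemma shows that it is enough to look at one narrow cone.

\begin{lemma}\label{l4}
Suppose there is a feasible cone at $y^*$. Then $y^*$ is regular if one of the following holds on the cone:
\begin{enumerate}
\item[(i)] $\Phi(y)=O(\|y-y^*\|^2)$, or $\Phi(y)/\|y-y^*\|^q$ lies between two positive constants for some $q>0$;
\item[(ii)] $\varphi$ agrees with a semialgebraic function;
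\item[(iii)] at each point $\varphi$ agrees with one of finitely many functions that are of class $C^2$ near $y^*$;
\item[(iv)] $\varphi$ agrees with a convex function.
\end{enumerate}
\end{lemma}

{\bf Proof.} Shrink the cone so that it is convex. There is $\eta>0$ such that, for small $s$, it contains a ball $B_s$ of radius $\eta s$ on which $s/4\le\|y-y^*\|\le s/2$. Shrinking balls preserves (\ref{reg}), so it suffices to find balls with radii proportional to $s$. In case (i) take $B'=B_s$ and $B''=B_{\eta's}$ with a small fixed $\eta'$.

In cases (ii) and (iii), for each direction $e$ the function $f(u)=\Phi(y^*+ue)$ is either $O(u^2)$ or asymptotic to $bu^q$ with $b>0$ and rational $q>0$. Indeed, a semialgebraic function of one variable either vanishes for small $u>0$ or has a leading term with a rational exponent \cite{DM}. In case (iii), $f(u)/u$ is continuous for $u>0$ and stays within $O(u)$ of a finite set, so $f(u)=bu+O(u^2)$ with $b\ge0$. Consequently $U$ is covered by the countably many relatively closed sets
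\begin{gather*}
\{e:\ \Phi(y^*+ue)\le nu^2\mbox{ for }0\le u\le1/n\},\\
\{e:\ u^q/n\le\Phi(y^*+ue)\le nu^q\mbox{ for }0\le u\le1/n\},
\end{gather*}
with integer $n\ge1/u_0$ and rational $q>0$. By Baire's theorem one of them has an interior point. So (i) holds on a smaller cone.

In case (iv) let $B''$ be concentric with $B_s$ and of half its radius, and let $y''$ maximize $\Phi$ on $B''$. A subgradient at $y''$ shows that $\Phi\ge\Phi(y'')$ on half of $B(y'',\eta s/2)$, hence on a ball $\tilde B\subset B_s$ of radius $\eta s/4$. Since $\Phi(y^*)=0$, convexity gives $\Phi\ge2\Phi(y'')$ on $B'=y^*+2(\tilde B-y^*)$. \eop

\begin{theorem}\label{t2}
Let $y^*$ be a regular global minimizer, and let ST be run from any fixed start. There exists $r^*$, independent of $\xi$, such that for all $r\ge r^*$ and $\xi>0$ the following holds at every iteration:
\begin{enumerate}
\item every interval containing a preimage of $y^*$ has size at most $4\tau$;
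\item $z^*-\varphi^*\le C\tau$ if $\tau\le c$.
\end{enumerate}
In particular, every preimage of $y^*$ is a limit point of the trials, and $z^*\to\varphi^*$.
\end{theorem}

{\bf Proof.} Let $r\ge r_0$, take $\mu$ from Lemma~\ref{l3}, and put $a=\mu^2/(4H)$ and $\eta=\sigma/\kappa$. Let $d_i$ be the distance from $y^*$ to $y([x_{i-1},x_i])$. Call the interval $i$ \emph{coarse} if $\Delta_i>\max\{4\tau,\eta d_i\}$. We show that for large $r$ no interval is coarse.

Suppose otherwise. Then $\tau\le\tau_0$ by Lemma~\ref{l3}. Let $i$ be a longest coarse interval and $s=\Delta_i/\eta>d_i$. Its image lies within $d_i+\kappa\Delta_i\le2s$ of $y^*$. Since $\Delta_i-2\tau>\eta s/2$, (\ref{m1}) and (\ref{lin}) give
\begin{equation}\label{co1}
rM_i\eta s/8\le w_i\le2Ls .
\end{equation}
If $\iota_i\le m$, then $M_i\ge Z_{\iota_i}\ge\mu$, and (\ref{co1}) is impossible for $r>16L/(\mu\eta)$. So let $\iota_i=m+1$. By (\ref{m3}), $M_i\ge ra\eta s/2$, whence
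\begin{equation}\label{co2}
w_i\ge r^2a\eta^2s^2/16 .
\end{equation}
As $w_i\le H$, it follows that $s\le\sigma$ when $r^2\ge16H/(a\eta^2\sigma^2)$. Take the balls $B',B''$ belonging to this $s$.

Every interval whose image meets $B(y^*,s)$ has size at most $\eta s$, since otherwise it would be coarse and longer than $i$. Apply this to intervals containing preimages of the centres of $B'$ and $B''$. Because $\kappa\eta s=\sigma s$, their images lie in these balls. Thus $P_i$ contains points $y'\in B'$ and $y''\in B''$.

The set $P_i$ also contains the image of a feasible end $x$ of the interval $i$ with $F:=\Phi(x)\ge w_i$. Both $y'$ and $y''$ are within $3s$ of $y(x)$. By Step~4$'$ and (\ref{co1}), $\Phi(y')$ and $\Phi(y'')$ differ from $F$ by at most
\[
3s\beta_i\le3sM_i\le\frac{24w_i}{r\eta}\le\frac F6,
\]
provided $r\ge144/\eta$. Using (\ref{reg}) and (\ref{co2}) we obtain
\[
s^2/\sigma\ge2\Phi(y'')-\Phi(y')\ge F/2\ge r^2a\eta^2s^2/32 .
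\]
This is false for $r^2>32/(a\eta^2\sigma)$. None of the restrictions on $r$ involves $\xi$.

So no interval is coarse, and the first assertion is the case $d_i=0$. If $s=4\tau/\eta\le\sigma$, then every interval whose image meets $B(y^*,s)$ has size at most $\eta s$. As above, $B'$ contains a trial, and $z^*-\varphi^*\le Ls=4L\tau/\eta$. \eop

\section{Test problems and speed-up}

The behaviour of the algorithms is established analytically in this section. The first two problems show that the results for LT cannot be improved in order.

{\it Problem 1.} On $D=[0,1]^2$ minimize $\varphi(y)=2y_1+3y_2$ subject to
\[
G_1(y)=\tfrac27-y_2\le0,\qquad G_2(y)=\tfrac{34}7-7y_1-10y_2\le0 .
\]
Since $\varphi=\frac{10}7-\frac17G_1-\frac27G_2$, the unique solution is $y^*=(\frac27,\frac27)$. We use the usual planar Hilbert curve \cite{Sagan}, for which $y(0)=(0,0)$, $y(1)=(1,0)$, and
\begin{equation}\label{hil}
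y(x/4)=\tfrac12\big(y_2(x),y_1(x)\big),\qquad y\big((2+x)/4\big)=\tfrac12y(x)+(\tfrac12,\tfrac12).
\end{equation}

\begin{theorem}\label{t3}
If $2\le r\le\sqrt2/\xi$, then every trial made by LT on Problem~1 from the standard start is at distance at least $1/(224H^2r^2)$ from $y^*$.
\end{theorem}

{\bf Proof.} From (\ref{hil}) we obtain the following values.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccccc}
x&0&\frac18&\frac9{64}&\frac5{32}&\frac3{16}&\frac14&\frac12&1\\ \hline
y(x)&(0,0)&(\frac14,\frac14)&(\frac38,\frac14)&(\frac38,\frac38)&(\frac14,\frac12)&(0,\frac12)&(\frac12,\frac12)&(1,0)\\
\nu(x)&1&1&1&3&3&3&3&1
\end{array}
\]
For $S(x)=(8+x)/64$, (\ref{hil}) gives $y(S(x))-y^*=(y(x)-y^*)/8$. Hence $S$ preserves indices and divides $\Phi$ by $8$. Consider the chain
\[
[0,1]\supset[0,\tfrac12]\supset[0,\tfrac14]\supset[\tfrac18,\tfrac14]\supset[\tfrac18,\tfrac3{16}]\supset[\tfrac18,\tfrac5{32}]\supset[\tfrac18,\tfrac9{64}]=S([0,1]),
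\]
continued by its images under $S,S^2,\dots$ Each member is a half of the preceding one. The members $I_n=S^n([0,1])$ have ends of index $1$ with equal values, and all other members are mixed. So every member, if selected, is divided at its midpoint.

The first new trial is $1/2$. The two halves then have equal characteristics, so the next trial is $1/4$. Since $\Phi(1/2)=15/14$ and $\Phi(1/4)=1/14$, Lemma~\ref{l1}(d) with $v=1$ gives $X_3\ge1/(2rH)$ from then on. Thus $\gamma_i\le2rH^2\Delta_i$ for intervals of index $3$.

Let $n\ge1$ be the least integer with $8^n\ge r^2H^2$. Suppose that $I_n$ has been divided and that neither half has been divided yet. The indices at its ends and midpoint are, from left to right, $1,3,1$. So $\lambda_i=0$ for both halves. Their size is $\Delta_i=8^{-n}/\sqrt2$, and therefore $rM_i\le\sqrt2$. The point $S^{n-1}(1/4)$ is already a trial, so
\[
2w_i\ge2\Big(\frac{15}{14}\,8^{-n}-\frac1{14}\,8^{1-n}\Big)=8^{-n}\ge rM_i\Delta_i .
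\]
By Lemma~\ref{l1}(b) neither half is selected. Hence neither is ever divided.

The interval $I_{n+1}$ lies in the interior of the left half of $I_n$. It therefore contains no trial, whether or not $I_n$ is reached and divided. So no trial falls in the interior of the dyadic square $y(I_{n+1})=y^*+8^{-n-1}(D-y^*)$. The distance from $y^*$ to the boundary of this square is $\frac27\,8^{-n-1}\ge1/(224H^2r^2)$. \eop

Thus, with $\xi=10^{-8}$, LT does not converge on this linear program for any $r$ between $2$ and $1.4\cdot10^8$. By Lemma~\ref{l4} and Theorem~\ref{t2}, ST solves it from the same start with a threshold independent of $\xi$.

{\it Problem 2.} Let $m=0$, $1\le p<2$, and $u(y)=\|y-y(0)\|$. With $b_+=\max\{b,0\}$, put
\[
\varphi_0=\min\{u,h\}+(2u-1)_+,\qquad \varphi(y)=\varphi_0(y)-\big(2h-\|y-y^*\|^p\big)_+ .
\]
The height $h$ and the point $y^*$ will be chosen below.

\begin{theorem}\label{t4}
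There is $c=c(N,p)>0$ with the following property. If $48\kappa\le r\le c\,\xi^{1-2/p}$, then $h$ and $y^*$ can be chosen so that $y^*$ is the unique minimizer of $\varphi$, one can take $L=4$ and $K=17\kappa^p$ in (\ref{growth}), and the standard start gives $\mu_1\ge1$, but every trial $x$ of LT satisfies
\[
\|y(x)-y^*\|\ge c\,r^{-2/(2-p)},\qquad \Phi(x)\ge c\,r^{-2p/(2-p)} .
\]
\end{theorem}

{\bf Proof.} Put $H=4\kappa$ and define $s$ and $h$ by
\[
s^{2-p}=\frac{16^{-p}}{2r^2H^2},\qquad h=(rHs)^2=\tfrac12(s/16)^p .
\]
Then $s<1$, $h\le1/32$, and $rHs\le1/4$. For a suitable $c$ the assumption on $r$ gives $\xi\le2rH^2s\le H$.

Run LT on $\varphi_0$. Here $z^*=0$ throughout and $\varphi_0(y(1))\ge1$. By Lemma~\ref{l1}(d), $\gamma_i\le2rH^2\Delta_i$. Fix $\bar x$ with $u(y(\bar x))=1/4$. Whenever $\tau\le s$, Lemma~\ref{l2} gives $X_1\le5/r$.

Suppose that an interval containing $\bar x$ is selected with $\tau\le s$. It and its neighbours are mapped within $6\kappa/r\le1/8$ of $y(\bar x)$, where $\varphi_0=h$. Hence $\lambda_t=0$, $w_t=h$, and $rM_t\tau\le2r^2H^2s^2=2w_t$. This contradicts Lemma~\ref{l1}(b).

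By Lemma~\ref{l1}(c), $\bar x$ therefore ends up in an interval that is never divided and has size between $s/2$ and $5/r$. Its interior contains an interval of level $n$, where $s/8<2^{-n}\le s/4$. Let $y^*$ be the centre of the corresponding cube. The ball $B(y^*,s/16)$ contains no trial, and $\varphi_0=h$ on it. Outside the ball $\varphi=\varphi_0\ge0$. So LT makes the same trials on $\varphi$ as on $\varphi_0$, while $\varphi$ has the unique minimum $\varphi(y^*)=-h$. This gives the two lower bounds.

Each of the two terms of $\varphi$ has Lipschitz constant at most $2$. Finally, put $d=\|y-y^*\|$. Since $u(y^*)\le3/8$, we have $\Phi(y)\le d^p+(2d-\frac14)_+\le17d^p$. \eop

We now compare the numbers of trials. Suppose that the set $Y^*$ of global minimizers is finite and lies in the interior of $Q$, and that for some $p\in[1,2]$
\begin{equation}\label{nd}
\Phi^{1/p}\mbox{ is Lipschitz on }Q,\qquad \Phi(y)\ge c\,{\rm dist}(y,Y^*)^p\quad\mbox{for }y\in Q .
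\end{equation}
For $p=2$ this holds if $\varphi$ is of class $C^2$ near the minimizers and has positive definite Hessians there. Under (\ref{nd}) every minimizer satisfies (\ref{growth}) and is regular by Lemma~\ref{l4}(i).

If $m>0$, then $\Phi$ also tends to zero along constraint boundaries, and this attracts trials unrelated to $Y^*$. We use the standard remedy of the index method \cite{SS}: a fixed \emph{reserve} $\varepsilon>0$ is added to $z_i$ and $\Phi$ at infeasible points. Since $Y^*$ is interior, (\ref{lin}) and (\ref{growth}) remain true after enlarging $L$ and $K$. Lemmas~\ref{l1}--\ref{l4}, Theorems~\ref{t1} and~\ref{t2}, and part~2 of Corollary~\ref{c1} then hold with the same proofs. For $m=0$ nothing is changed.

From now on constants may depend on $r$ and $\varepsilon$, but not on $\xi$ or $\delta$. The sign $\asymp$ means equality up to such constants.

\begin{theorem}\label{t5}
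In this setting fix a sufficiently large $r$, and assume (A) for LT and GE. Let $0<\xi\le H$ and $0<\delta\le c$, and let $k(\delta)$ be the number of trials at termination. For ST with $1\le p\le2$, and for LT with $p=2$, the final error is $z^*-\varphi^*\le C\delta^p$ and
\begin{equation}\label{count}
k(\delta)\asymp\log(1/\delta)+(\xi\delta^{1-p})^{N/p}.
\end{equation}
For GE, $k(\delta)\ge c\,\delta^{-N(p-1)/p}$.
\end{theorem}

{\bf Proof.} Consider ST and LT first, and fix a solution $y^*=y(x^*)$. By Theorem~\ref{t2} and Corollary~\ref{c1}, we can take $r\ge r_0$, independently of $\xi$, so that $\Delta^*\le4\tau$ at all iterations.

Choose $\tau_1\le\tau_0$ not exceeding the size of any starting interval, such that $B(y^*,4\kappa\tau_1)\subset Q$ and, if $m>0$, $rH\tau_1\le2\varepsilon$. Call an iteration \emph{fine} if $\tau\le\tau_1$. By Lemma~\ref{l1}(c), all but $C$ iterations are fine. At a fine iteration
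\begin{equation}\label{fine}
z^*-\varphi^*\le C\tau^p,\qquad \iota_t=m+1,\qquad \gamma_t\le C\tau .
\end{equation}
The first relation holds because the interval containing $x^*$ has feasible ends and size at most $4\tau$. It gives the stated final error. The second holds because Lemma~\ref{l1}(b) gives $w_t<\varepsilon$ when $m>0$. For the third, at the first fine iteration all sizes are at least $\tau_1/2$ and $Z_{m+1}\ge\mu$. So $X_{m+1}\ge c$ from then on, by Lemma~\ref{l1}(d).

{\it Upper bound.} Put $\psi(s)=s^p+\xi s$. We claim that, for a large constant $\Lambda\ge\max\{1,H(2/\tau_1)^p\}$,
\begin{equation}\label{inv}
\Phi(x)\le\Lambda\psi(\Delta_i)\quad\mbox{for every feasible end $x$ of every interval $i$.}
\end{equation}
This is automatic for intervals of size at least $\tau_1/2$. So it suffices to show that a fine iteration preserves (\ref{inv}). In this step $C$ does not depend on $\Lambda$.

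By (\ref{inv}), $\Phi\le\Lambda\psi(\tau)$ on $P_t$. Next let $l$ be a non-mixed interval entering $\lambda_t$. Both its ends are feasible, and one of them, $x'$, is an end of the interval $t$. If $\Delta_l\le16\tau$, then (\ref{inv}) gives $\Phi\le256\Lambda\psi(\tau)$ at both ends. If $\Delta_l>16\tau$, then Lemma~\ref{l1}(a) gives
\[
\frac{\Delta_l}4-\frac{4\Phi(x')}{rM_l}\le R_l\le2\tau<\frac{\Delta_l}8 .
\]
Hence $c_l\Delta_l\le M_l\Delta_l\le16\Phi(x')$, and $\Phi\le17\Lambda\psi(\tau)$ at both ends.

Since $\Phi^{1/p}$ is Lipschitz, the slope of $\varphi$ between two feasible points at which $\Phi\le V$ is at most $CV^{1-1/p}$. Therefore $\lambda_t$ and $\beta_t$ are at most $C(\Lambda\psi(\tau))^{1-1/p}$. Together with (\ref{fine}), $\tau\le\psi(\tau)^{1/p}$, and $\tau^2\le\tau^p$, this yields
\[
M_t\tau\le C\Lambda^{1-1/p}\psi(\tau).
\]
At a feasible end of the interval $t$ we have $\Phi\le2w_t+z^*-\varphi^*\le rM_t\tau+C\tau^p$. Using the Lipschitz property of $\Phi^{1/p}$ again, we get $\Phi\le C_1\Lambda^{1-1/p}\psi(\tau)$ at all feasible points of this interval. Its two parts have sizes at least $\tau/2$, and $\psi(\tau)\le4\psi(\tau/2)$. So (\ref{inv}) is preserved if $\Lambda\ge(4C_1)^p$.

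Now consider the fine iterations with $s/2<\tau\le s$. By (\ref{inv}) and (\ref{nd}), the selected intervals are mapped within $C\psi(s)^{1/p}$ of $Y^*$. Their union thus has measure at most $C\psi(s)^{N/p}$. Each is longer than $(s/2)^N$. Those containing a given point in their interior are nested, and a division multiplies length by at most $3/4$, so there are at most $C$ of them. The number of these iterations is therefore at most
\[
C\psi(s)^{N/p}s^{-N}=C(1+\xi s^{1-p})^{N/p}.
\]
Sum over $s=2\delta,4\delta,\dots$ with $s\le2$. For $p>1$ the terms $(\xi s^{1-p})^{N/p}$ decrease geometrically, and for $p=1$ they are bounded. This gives the upper bound in (\ref{count}).

{\it Lower bound.} One iteration can at most halve the smallest size, so $k(\delta)\ge c\log(1/\delta)$. Put $b=(\xi\delta/H)^{1/p}$. It remains to show that $k(\delta)\ge c(b/\delta)^N$, and we may assume $b>4\delta$.

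The segment $J=\{x\in[0,1]:\rho(x,x^*)\le b\}$ has length at least $b^N$ and is feasible for small $\delta$. At termination it contains a trial, since $\Delta^*\le4\delta$. Hence every interval meeting $J$ has an end in $J$, where $z\le K\xi\delta/H$. By Lemma~\ref{l1}(a) and $M_i\ge\xi$, such an interval satisfies
\[
\frac{\Delta_i}4\le2\delta+\frac{4K\delta}{rH}.
\]
These intervals cover $J$, so there are at least $c(b/\delta)^N$ of them.

For GE, Lemma~\ref{l3} gives $M_i\ge\mu$ for all $i$ at termination. Theorem~\ref{t1} and the last argument use $\xi$ only as a lower bound for $M_i$ at the iteration considered. Both therefore apply with $\mu$ in place of $\xi$, and for large $r$ we obtain $k(\delta)\ge c(\mu\delta^{1-p})^{N/p}$. \eop

For nondegenerate minima and $\xi\le\delta$, the speed-up of LT and ST over GE is thus at least of order $\delta^{-N/2}/\log(1/\delta)$. If instead $\xi$ is raised so that (\ref{old}) holds for the fixed $r$, the second term of (\ref{count}) is of order $\delta^{-N/2}$. The gain in order is therefore obtained only outside the range covered by (\ref{old}).

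\section{Conclusions}

The convergence condition of \cite{SPF} has been replaced by estimates that hold at every iteration, and a new tuning rule has been introduced. The results are the following:
\begin{description}
\item[--] under the starting requirement (A), the original method places a trial within $O(\delta+r^{-2})$ of every solution of a Lipschitz problem, uniformly in $\xi$;
\item[--] it converges for $r$ of order $\xi^{1-2/p}$ under growth of order $p$, and both this order and the accuracy $r^{-2}$ are sharp;
\item[--] with scale tuning, from any start, the threshold is independent of $\xi$ at every regular solution, whether or not constraints are active;
\item[--] at interior solutions satisfying (\ref{nd}), with a reserve if there are constraints, scale tuning needs of the order of $\log(1/\delta)$ trials when $\xi\le\delta^{p-1}$, and so does the original tuning for $p=2$.
\end{description}

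The thresholds still depend on the problem, as is to be expected from \cite{SB}. The analysis concerns the exact curve and exact arithmetic, and it counts trials only. The order of the number of trials at boundary solutions remains open.

\end{document}
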